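\documentclass[11pt]{article}
\usepackage{latexsym,theorem,amsmath,amssymb,natbib,hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eop}{\hfill $\Box$\bigskip}

\title{The Booby Trap Game with Many Traps\\ Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap game of Lidbetter and Lin, a defender hides $k$ traps on a network, and an attacker picks a connected subset, whose length he wins if it holds no trap.
With one trap, the game has been solved on 2-connected networks and on trees, and it can be approximated within 8\% on every network.
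This paper gives a lower bound on the factor that can be achieved when $k$ is part of the input.
Fix $\varepsilon\in(0,1)$ and let $N$ be the number of arcs.
Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm estimates the value of the game within a factor $2^{(\log N)^{1-\varepsilon}}$.
Unless NP has randomized quasi-polynomial-time algorithms, neither player can sample in polynomial time from a strategy that comes within this factor of the value.
These results hold even for 2-connected networks whose arcs all have the same length.
A factor $2N$ is easy to achieve, so the exponent of $\log N$ cannot be raised above~1.
\end{abstract}

\section{Introduction}

We study a zero-sum game on a network, introduced by \cite{LL24}.
A defender conceals $k$ traps, and an attacker selects a connected part of the network without seeing them.
The attacker is paid the length of that part if it misses every trap, and is paid nothing if it does not.
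The network might be the corridors of a warehouse, the traps might be motion sensors, and the attacker a burglar who takes whatever he passes.
In such a setting there are usually many sensors, and one would like an algorithm that places them nearly optimally on any floor plan.

For one trap, such algorithms exist.
\cite{LL24} show that the value is a quarter of the total length on every 2-connected network.
On trees, they give strategies whose guarantees differ by a factor of at most $27/25$.
\cite{Ros26} solves the game on trees, and finds in linear time strategies whose guarantees differ by a factor of at most $(10-\sqrt2)/8\approx1.073$ on any network.
He also proves that it is NP-hard to decide whether the value is exactly a quarter of the total length.
For several traps, \cite{LL24} solve the circle and the line, and they close by asking for algorithms that approximate optimal strategies in general.

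We show that, under standard complexity assumptions, these guarantees have no counterpart for many traps.
On 2-connected networks with $N$ arcs, the factor $27/25$ cannot be replaced by any constant, by any power of $\log N$, or even by $2^{(\log N)^{1-\varepsilon}}$.
This applies to the value and, separately, to the strategy of each player.
The difficulty arises when the defender has slightly too few traps to guard every junction.
She should then leave open a group of junctions that lead to nearly the same territory, so that a few traps inside that territory protect them all.
She must also vary this group, so that no junction is open too often.

The game belongs to the theory of search games; see \cite{AG03}, and see \cite{LL20} for a version played on boxes.
Our proof connects it to the problem of finding many hyperedges with a small union, studied by \cite{CDKKR18}, and so to the densest subgraph problem.
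Hardness results for the latter include \cite{Kho06} and \cite{Man26}.
They use stronger assumptions than ours.
They also concern the existence of a single dense piece, whereas our defender needs many pieces that are evenly spread.
We therefore give a direct construction.
It follows the plan of the quasi-random PCP of \cite{Kho06}, which combines homogeneous linear tests on polynomials, low-degree testing and Fourier analysis.
The idea of spreading a solution evenly by randomizing the witness is due to \cite{FK98}.
Other borrowed tools are credited where they appear.
The only deep result that we use without proof is the low-degree test of \cite{AS03}.

Section~\ref{sec:general} defines the computational tasks and records an easy approximation.
Section~\ref{sec:gated} turns hypergraphs into networks and gives a strategy for each player on them.
Section~\ref{sec:formula} turns a Boolean formula into a hypergraph.
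Section~\ref{sec:bounds} combines the two constructions to prove the lower bounds, and Section~\ref{sec:conclusions} discusses what they leave open.

\section{Booby Trap Game on a General Network}
\label{sec:general}

A network $Q$ is a finite connected graph whose edges, called arcs, are intervals of positive length.
In the game $\Gamma'_k(Q)$, the defender picks $k$ distinct points of $Q$ and the attacker picks a connected set $S\subseteq Q$.
The payoff to the attacker is the length $\lambda(S)$ if $S$ contains none of these points, and is $0$ otherwise.
We write $V$ for the value, whose existence is proved in the journal version of \cite{LL24}, and $N$ for the number of arcs.

Given $Q$ and $k$, we consider three tasks, each with a factor $\alpha\ge1$.
\begin{itemize}
\item To \emph{estimate the value} is to output a number between $V/\alpha$ and $\alpha V$.
\item To \emph{defend} is to output $k$ random points against which every connected set has expected payoff at most $\alpha V$.
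\item To \emph{attack} is to output a random connected set that has expected payoff at least $V/\alpha$ against every $k$ points.
\end{itemize}
Points have rational coordinates, and sets are given as lists of intervals.
The last two tasks ask only for one sample from a mixed strategy, so they are no harder than listing the strategy.
The arguments of \cite{LL24} already give a polynomial factor.

\begin{lemma}\label{lem:easy}
All three tasks can be performed with factor $2N$ in time polynomial in $k$ and the size of $Q$.
\end{lemma}
\textit{Proof.}
Scale $Q$ to length 1.
If the traps are independent and uniform, then a set of length $x$ earns $x(1-x)^k\le1/(ek)$.
If the attacker cuts a longest arc into $2k$ equal intervals and takes one at random, then he earns at least $1/(4kN)$.
The ratio of these bounds is $4N/e<2N$, which leaves room to round the defender's points to a fine grid.
\eop

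Scaling does not affect any of these factors, so from now on we do not normalize the total length.
Logarithms are to base 2.
We write QP for the problems that can be solved deterministically in time $2^{(\log n)^{O(1)}}$ on inputs of size $n$, and BPQP for those that can be solved in such time by a randomized algorithm with bounded error.

\section{Booby Trap Game on a Gated Network}
\label{sec:gated}

This section introduces the networks used in our lower bounds.
The defender's \emph{cluster strategy} works well on them when the underlying hypergraph has many small dense pieces.
The attacker's \emph{harmonic strategy} works well when it has none.

\subsection{Gated Network of a Hypergraph}

A \emph{hypergraph} is a list of $m\ge2$ nonempty sets, called hyperedges, whose elements we call \emph{items}.
The same set may be listed several times, and hyperedges are always counted with multiplicity.
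Let $r$ be an upper bound on the size of a hyperedge.

The \emph{block} of a hypergraph is built as follows.
For each hyperedge, create two nodes, its left and right \emph{gates}.
For each item that occurs in some hyperedge, create $4m$ disjoint arcs of length 1, called its \emph{strands}, each with a left and a right end.
Whenever an item belongs to a hyperedge, join the left gate to the left end, and the right gate to the right end, of every strand of that item.
These joining arcs are called \emph{links}.

Now let $\cH_1,\ldots,\cH_L$ be hypergraphs with $m$ hyperedges each.
Their \emph{gated network} consists of their $L$ disjoint blocks, together with a cycle of further links through all $2mL$ gates.
All links have the same length, chosen so that their total length is 1.
We play the game with
\begin{equation}\label{eq:k}
k=2mL-t
\end{equation}
traps, where $1\le t\le m$.
Thus the defender is $t$ traps short of guarding every gate.

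A gated network is 2-connected.
Indeed, start from the cycle, add each strand together with one link at each end, and then add the remaining links.
Each step adds a path between two distinct nodes that are already present.
Subdividing the strands makes all arcs equally long, and changes neither the game nor 2-connectedness.

\subsection{Defender's Cluster Strategy}

Let $A\ge1$.
A \emph{$(t,A)$-cover} of a hypergraph is a random family of $t$ hyperedges, called a \emph{cluster}, with two properties.
First, the union of the cluster always has at most $4A$ items.
Second, each of the $m$ hyperedges belongs to the cluster with probability at most $16t/m$.

Suppose that $\cH_i$ has such a cover.
In the \emph{cluster strategy} for block $i$, the defender draws a cluster and puts a trap on every gate of the network except the $2t$ gates of the cluster.
By~\eqref{eq:k}, she has $t$ traps left.
She puts them on $t$ distinct strand ends, chosen uniformly among the strand ends of the items in the union of the cluster.
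The number of these ends is between $8m$ and $32mA$.

\begin{lemma}\label{lem:defend}
Against the cluster strategy for block $i$, a connected set earns at most $200A$ if it contains a gate of block $i$ and no gate of another block.
Every other connected set earns at most $2$.
\end{lemma}
\textit{Proof.}
A connected set with no gate meets at most one strand, so its length is at most 2.
A set with a gate of another block earns nothing.

Now let $S$ contain a gate of block $i$ and meet exactly $j$ strands, so that $\lambda(S)\le j+1$.
Consider any strand met by $S$.
Because $S$ is connected, it contains an end of this strand and also a gate linked to this strand.

All gates of $S$ are free of traps with probability at most $16t/m$.
Fix a cluster for which this happens.
Then all $j$ strands belong to items in the union of the cluster, so $S$ contains at least $j$ of the at most $32mA$ ends from which the defender chooses.
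It avoids her last $t$ traps with probability at most $e^{-jt/(32mA)}$.
Using $xe^{-x}\le1/e$, we find that the expected payoff is at most
\[
1+\frac{16t}{m}\,j\,e^{-jt/(32mA)}\le1+\frac{512A}{e}\le200A.
\]
\eop

The even spread of the clusters matters here.
With one fixed cluster, the same calculation gives a bound that is larger by a factor of order $m/t$.

\subsection{Attacker's Harmonic Strategy}

Write $H=\sum_{j=1}^{4m}1/j$ and $W=4rH$.
In the \emph{harmonic strategy} for a block, the attacker picks one of its $2m$ gates uniformly, and then an item of the corresponding hyperedge uniformly.
He picks $j\in\{1,\ldots,4m\}$ with probability $1/(jH)$, and then $j$ strands of the item uniformly.
He takes the gate, these strands, and the links from the gate to them.

\begin{lemma}\label{lem:attack}
Let $0<a\le s$.
Suppose that a block holds at most $2m-s$ traps, and that every set of at most $a$ items contains at most $s/4$ of its hyperedges.
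Then the harmonic strategy for this block earns at least $a/W$.
\end{lemma}
\textit{Proof.}
Let $F$ be the number of gates of the block that are free of traps.
For an item $u$, let $n_u$ be the number of traps on its strands and their links, excluding gates.
Then $\sum_un_u\le F-s$.
In particular, $F\ge s$ and $n_u\le2m$.

Suppose that the attacker has picked a free gate and the item $u$.
Call a strand of $u$ \emph{spoiled} if there is a trap on it or on its link to this gate, and let $n'\le n_u$ be the number of spoiled strands.
We may assume that he takes the first $j$ strands in a uniformly random order.
His expected payoff is at least
\begin{equation}\label{eq:harmonic}
\frac1H\sum_{j=1}^{4m}\Pr[\text{the first $j$ strands are unspoiled}]
=\frac{4m-n'}{(n'+1)H}\ge\frac{2m}{(n_u+1)H},
\end{equation}
because each unspoiled strand precedes all spoiled ones with probability $1/(n'+1)$.

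At most $a$ items have $n_u\ge F/a$.
These items contain at most $s/4$ hyperedges, which account for at most $s/2\le F/2$ gates.
Hence at least $F/2$ free gates have an item with $n_u+1\le F/a+1\le2F/a$.
By~\eqref{eq:harmonic}, the expected payoff is at least
\[
\frac{F/2}{2m}\cdot\frac1r\cdot\frac{2m\,a}{2FH}=\frac aW.
\]
\eop

\section{Hypergraph of a Formula}
\label{sec:formula}

Throughout, a \emph{formula} is a conjunction of distinct clauses with at most three literals each.
This section builds a hypergraph from a formula $\varphi$ on $n$ variables.
If $\varphi$ is satisfiable, then the hypergraph has a $(t,A)$-cover.
If not, then even sets of far more than $A$ items contain few hyperedges.
We pass from $\varphi$ to a space of matrices, then to a linear test on polynomials, and finally to the hypergraph.

\subsection{Parameters and the Low-Degree Test}

The \emph{agreement} of two functions is the fraction of points at which they are equal.
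We use the following weak form of the theorem of \cite{AS03}; see \cite{HKSS24} for a stronger version.

\begin{theorem}[Arora and Sudan]\label{thm:AS}
There is an integer $C_0\ge1$ with the following property.
Let $0<\delta\le1/2$, let $M,D\ge1$, and let $\F$ be a finite field with at least $(MD/\delta)^{C_0}$ elements.
Let $g:\F^M\to\F$.
Suppose that the largest agreement of $s\mapsto g(x+sx')$ with a univariate polynomial of degree at most $D$ has mean at least $\delta$, for independent uniform $x,x'\in\F^M$.
Then $g$ has agreement at least $\delta^{C_0}$ with some polynomial of total degree at most $D$.
\end{theorem}

Put $\rho=30C_0+18$, and fix an integer $c\ge1$.
Let $h$ be the least integer such that $\{1,\ldots,2n\}$ has at most $2^h$ subsets of size at most $2\rho$.
Thus $h=\Theta(\log n)$.
Define
\begin{gather*}
\mu=2h,\qquad M=2\mu+1,\qquad D=4\mu+1,\qquad\kappa=5\mu+3+2\rho,\\
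R=(\kappa D+1)(D+1),\qquad\ell=4R,\\
G=2^{\lceil\log n\rceil^c},\qquad P=G^{2\ell},\qquad q=P^{4\ell}.
\end{gather*}
The number $G$ will be the gap produced by the construction.
Let $\F$ be the field with $q$ elements, let $\K$ be its subfield with $P$ elements, and fix distinct $w_0,\ldots,w_\kappa\in\F$.

We always assume that $n$ is large.
Then $\ell=\Theta(\log^3n)$ exceeds $h,\mu,M,D,\kappa$ and $R$, while $P$ exceeds any fixed power of $\ell$, and $q$ exceeds any fixed power of $P$.
We use these facts without comment.
We also use the Schwartz--Zippel bound: a nonzero polynomial of total degree $d$ over a field with $J$ elements vanishes on at most a fraction $d/J$ of all points.

The next lemma is the usual list-decoding form of Theorem~\ref{thm:AS}, with our parameters.

\begin{lemma}\label{lem:list}
Let $Z\subseteq\F^M\times\F$ contain at most $4P^{12}$ pairs $(x,v)$ for each $x$.
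There is a list $\cL$ of at most $P^{\rho-5}$ polynomials of degree at most $D$ such that the set $Z'$, obtained by deleting their graphs from $Z$, satisfies
\[
\E_{x,x'}\max_{p}\Pr_s[(x+sx',p(s))\in Z']\le4P^{-18}.
\]
The maximum is over univariate polynomials of degree at most $D$.
\end{lemma}
\textit{Proof.}
Put $\delta=P^{-30}$ and $\delta'=\delta^{C_0}/2$.
Let $\cL$ consist of the polynomials of degree at most $D$ whose graphs have at least $\delta'q^M$ points in $Z$.
Any $J$ of these graphs cover at least $(J\delta'-J^2D/q)q^M$ points of $Z$.
For $J=8P^{12}/\delta'$ this exceeds $|Z|$, so $|\cL|<16P^{30C_0+12}\le P^{\rho-5}$.

Split $Z'$ into the graphs of $4P^{12}$ partial functions.
Each of them equals any given polynomial of degree at most $D$ at fewer than $\delta'q^M$ points.
Extend one of these partial functions to $\F^M$ by independent uniform values.
Since $\delta'\ge6/q$, the Chernoff bound shows that a given polynomial matches at least $\delta'q^M$ of the new values with probability at most $2^{-\delta'q^M}$.
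There are at most $q^{(D+1)^M}<2^{\delta'q^M}$ polynomials.
Hence some extension has agreement less than $2\delta'=\delta^{C_0}$ with all of them.
By Theorem~\ref{thm:AS}, its mean largest agreement on a line is less than $\delta$.
Summing over the $4P^{12}$ partial functions proves the lemma.
\eop

\subsection{Matrices of a Formula}

Add $n$ variables that occur in no clause, and call the variables $X_1,\ldots,X_{2n}$.
We work with polynomials over $\F$ modulo the relations $X_i^2=X_i$.
Write $X_I=\prod_{i\in I}X_i$, and let $\cA_j$ be the span of the $X_I$ with $|I|\le j$.
For a clause $C$, let $g_C\in\cA_3$ equal 1 where $C$ is false and 0 where it is true.

Consider the linear maps $\Lambda:\cA_{4\rho}\to\F$ with $\Lambda(g_Cg)=0$ for every clause $C$ and every $g\in\cA_{4\rho-3}$.
Each such map gives a matrix with entries $Y_{IJ}=\Lambda(X_IX_J)$ for $|I|,|J|\le2\rho$, which we pad with zeros to size $2^h\times2^h$.
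Let $\cY$ be the space of these matrices.
It is defined by homogeneous linear equations over $\F_2$, which can be found in polynomial time.

A satisfying assignment gives a vector $z\in\{0,1\}^{2^h}$, whose coordinate $z_I$ is the value of $X_I$.
We call $z$ a \emph{solution vector}.
It has $z_\emptyset=1$, and the rank-one matrix $zz^{\mathsf T}$ belongs to $\cY$.

The next lemma is a converse.
It rests on the flat extension argument of \cite{CF96}, and moment matrices are used to create such rank gaps by \cite{GRT26}.
We include a proof for completeness.

\begin{lemma}\label{lem:rank}
If $\varphi$ is unsatisfiable, then every nonzero matrix in $\cY$ has rank greater than $\rho$.
\end{lemma}
\textit{Proof.}
Let $Y\in\cY$ be nonzero with rank at most $\rho$, and let $I_0$ be a minimal set with $\Lambda(X_{I_0})\ne0$.
Take the rows $I\subseteq I_0$ of size $\lfloor|I_0|/2\rfloor$ and the corresponding columns $I_0\setminus I$.
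By minimality, they form an invertible diagonal submatrix.
It has at least $|I_0|$ rows, so $|I_0|\le\rho$.

Let $r_j$ be the rank of the bilinear form $\langle g,g'\rangle=\Lambda(gg')$ on $\cA_j$.
We now have $1\le r_\rho\le\cdots\le r_{2\rho}\le\rho$, so $r_j=r_{j+1}$ for some $\rho\le j<2\rho$.
Let $\mathcal B$ be the quotient of $\cA_{j+1}$ by the radical of the form on $\cA_{j+1}$.
This space is nonzero, and the form on it is nondegenerate.
Because $r_j=r_{j+1}$, every class in $\mathcal B$ has a representative in $\cA_j$.
Thus a class $[g]$ is zero exactly when $g$ is orthogonal to $\cA_j$.

Define $T_i[g]=[X_ig]$ for $g\in\cA_j$.
For $g,g'\in\cA_j$ we have $\langle X_ig,g'\rangle=\langle g,X_ig'\rangle$, so $T_i$ is a well-defined self-adjoint operator on $\mathcal B$.
It follows that
\[
\langle T_iT_{i'}[g],[g']\rangle=\Lambda(X_iX_{i'}gg'),
\]
so the $T_i$ commute and $T_i^2=T_i$.
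By induction on the degree, $g(T)[1]=[g]$ for all $g\in\cA_{j+1}$.
For each clause we have $[g_C]=0$, and therefore $g_C(T)[g]=g(T)[g_C]=0$ for every $g\in\cA_j$.

Commuting idempotents on a nonzero space have a common eigenvector, with eigenvalues in $\{0,1\}$.
These eigenvalues make every $g_C$ vanish, so they satisfy $\varphi$.
\eop

\subsection{A Linear Test on Polynomials}

We encode $\cY$ by polynomials, using the sum-check method of \cite{LFKN92}.
Regard a matrix $Y$ as a function on $\{0,1\}^\mu$, and write $\cY$ as the kernel of a $2^\mu\times2^\mu$ matrix $E$ over $\F_2$.
Let $\widetilde Y$ and $\widetilde E$ be the multilinear polynomials that extend $Y$ and $E$.

Let $f(w,\psi,\theta)$ be a polynomial on $\F\times\F^\mu\times\F^\mu=\F^M$.
Write $f_i(\psi,\theta)=f(w_i,\psi,\theta)$, and let $\theta^{i,b}$ be $\theta$ with its $i$th coordinate replaced by $b$.
Consider the identities
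\begin{equation}\label{eq:ident}
\begin{aligned}
f(w,\psi,\theta)&=\sum_{i=0}^{\mu+1}f_i(\psi,\theta)\prod_{0\le j\le\mu+1,\ j\ne i}\frac{w-w_j}{w_i-w_j},\\
f_0(\psi,\theta)&=(1-\theta_i)f_0(0,\theta^{i,0})+\theta_if_0(0,\theta^{i,1})&&(1\le i\le\mu),\\
f_1(\psi,\theta)&=\widetilde E(\psi,\theta)f_0(\psi,\theta),\\
f_{i+1}(\psi,\theta)&=f_i(\psi,\theta^{i,0})+f_i(\psi,\theta^{i,1})&&(1\le i\le\mu),\\
f_{\mu+1}(\psi,\theta)&=0.
\end{aligned}
\end{equation}
The second line says that $f_0(\psi,\theta)=\widetilde Y(\theta)$ for some $Y$.
The first, third and fourth lines then determine $f$ linearly from $Y$, with degree at most $D$.
They make $f_{\mu+1}$ the multilinear extension, in $\psi$, of the vector $EY$.
The last line therefore says that $Y\in\cY$.
Hence the solutions of~\eqref{eq:ident} are in linear bijection with $\cY$.

To detect low rank, we multiply $Y$ by a pseudorandom vector over the subfield $\K$, built in the manner of \cite{AGHP92}.
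For $\eta\in\F^h$, let $e(\eta)$ be the vector such that $y^{\mathsf T}e(\eta)$ is the multilinear extension of $y$ at $\eta$, for every $y\in\F^{2^h}$.
A \emph{seed} $\sigma$ consists of $a_j\in\K$ and $\eta_j\in\K^h$ for $1\le j\le2\rho$, together with unused bits that bring the number of seeds to exactly $q^{M+1}$.
Put
\[
u_\sigma=\sum_{j=1}^{2\rho}a_je(\eta_j)\in\K^{2^h}.
\]

Let $\sigma$ be uniform and let $y\in\K^{2^h}$ be nonzero.
Given the $\eta_j$, the element $y^{\mathsf T}u_\sigma$ is uniform on $\K$, unless all $y^{\mathsf T}e(\eta_j)$ vanish, in which case it is zero.
Hence every nontrivial additive character of $u_\sigma$ has mean between $0$ and $(h/P)^{2\rho}\le P^{-\rho}$.
Averaging the characters that are trivial on an additive subgroup $U\subseteq\K^{2^h}$ of index $J$ gives
\begin{equation}\label{eq:bias}
1/J\le\Pr[u_\sigma\in U]\le1/J+P^{-\rho}.
\end{equation}

A \emph{test} $\tau$ consists of a seed $\sigma$, a point $(w,\psi,\theta)\in\F^M$ and a point $\eta\in\F^h$.
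A polynomial $f$ \emph{passes} $\tau$ if the equations~\eqref{eq:ident} hold at $(w,\psi,\theta)$ and
\begin{equation}\label{eq:ranktest}
\sum_{j=1}^{2\rho}a_jf_0(0,(\eta_j,\eta))=0.
\end{equation}
Thus a test imposes homogeneous linear equations on the values of $f$ at $\kappa$ points $x_1,\ldots,x_\kappa\in\F^M$, which need not be distinct.

\begin{lemma}\label{lem:test}
For each solution vector $z$ there is a nonzero polynomial $f_z$ of degree at most $D$ that passes every test with $u_\sigma^{\mathsf T}z=0$.
If $\varphi$ is unsatisfiable, then every nonzero polynomial of degree at most $D$ passes a uniformly random test with probability at most $3P^{-\rho}$.
\end{lemma}
\textit{Proof.}
If $f$ solves~\eqref{eq:ident} and corresponds to $Y$, then the left side of~\eqref{eq:ranktest} is $u_\sigma^{\mathsf T}Ye(\eta)$.
Taking $Y=zz^{\mathsf T}$ proves the first statement.

Let $\varphi$ be unsatisfiable and let $f\ne0$ have degree at most $D$.
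Both sides of each identity in~\eqref{eq:ident} have degree at most $2D$.
So if $f$ violates one of them, it passes with probability at most $2D/q$.
Otherwise, $f$ corresponds to a nonzero $Y\in\cY$.
By Lemma~\ref{lem:rank}, this matrix has $\rho$ rows that are independent over $\F$, and hence over $\K$.
The vectors $u\in\K^{2^h}$ with $u^{\mathsf T}Y=0$ thus form a subgroup of index at least $P^\rho$.
By~\eqref{eq:bias}, equation~\eqref{eq:ranktest} holds with probability at most $2P^{-\rho}+h/q$.
\eop

\subsection{The Hypergraph and Its Clusters}

Let $\cC$ be the space of polynomials $p(s_1,s_2)$ over $\F$ of degree at most $\kappa D$ in $s_1$ and at most $D$ in $s_2$.
It has dimension $R$, and a nonzero member vanishes on at most a fraction $R/q$ of $\F^2$.
We say that $R$ points of $\F^2$ \emph{interpolate} if evaluation at them is a bijection from $\cC$ to $\F^R$.
Independent uniform points fail to interpolate with probability at most $R^2/q$.
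Indeed, each new point lowers the dimension of the space that vanishes at the previous points, except with probability at most $R/q$.

For a test $\tau$, let $\cC_\tau$ be the subspace of those $p\in\cC$ for which the equations of $\tau$ hold with $p(w_j,0)$ in place of $f(x_j)$, for $1\le j\le\kappa$.
Let $\pi_0,\ldots,\pi_\kappa$ be the Lagrange polynomials for $w_0,\ldots,w_\kappa$.

The hypergraph $\cH_\varphi$ has two kinds of items, $q^{M+1}$ of each: the seeds, and the pairs $(x,y)\in\F^M\times\F$.
A random hyperedge is generated as follows.
\begin{enumerate}
\item Choose a uniform test $\tau$, with seed $\sigma$ and points $x_1,\ldots,x_\kappa$.
\item Choose independent uniform $x_0,x'\in\F^M$, and define the surface
\[
\Psi(s_1,s_2)=\sum_{j=0}^\kappa\pi_j(s_1)x_j+s_2x'.
\]
\item Choose independent uniform $\xi_1,\ldots,\xi_\ell\in\F^2$.
\item Choose $y\in\F^\ell$ uniformly subject to $\sum_iy_ip(\xi_i)=0$ for all $p\in\cC_\tau$.
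\end{enumerate}
The hyperedge consists of $\sigma$ and the pairs $(\Psi(\xi_i),y_i)$ for $1\le i\le\ell$.
If $f$ has degree at most $D$, then $f\circ\Psi\in\cC$.
Since $\Psi(w_j,0)=x_j$, we have $f\circ\Psi\in\cC_\tau$ exactly when $f$ passes $\tau$.

We carry out Step 4 by applying a linear surjection to a uniform vector of $\F^\ell$, and we list one hyperedge for each outcome of all the choices.
The parameters are
\begin{equation}\label{eq:param}
m=q^{4M+1+h+3\ell},\qquad r=\ell+1,\qquad t=\frac{m}{4P^\ell},\qquad A=\frac{q^{M+1}}P.
\end{equation}

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then $\cH_\varphi$ has a $(t,A)$-cover.
\end{lemma}
\textit{Proof.}
The added variables give at least $2^n\ge P/4$ solution vectors, and we fix $P/4$ of them.
Any two are linearly independent, since they are distinct and have $z_\emptyset=1$.
Say that $z$ \emph{owns} a seed $\sigma$ if it is the only one of these vectors with $u_\sigma^{\mathsf T}z=0$.
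By~\eqref{eq:bias}, each $z$ owns at least a fraction
\[
\frac1P-\frac P4\cdot\frac2{P^2}=\frac1{2P}
\]
of the seeds.

Choose one of these vectors $z$ uniformly, and independently choose a uniform $\zeta\in\F\setminus\{0\}$.
Let $\Tr$ be the trace from $\F$ to $\K$.
For a hyperedge, write $v_i=y_if_z(\Psi(\xi_i))$.
Call the hyperedge \emph{selected} if
\begin{itemize}
\item[(i)] $z$ owns its seed;
\item[(ii)] $v_1,\ldots,v_{\ell-1}$ are linearly independent over $\K$; and
\item[(iii)] $\Tr(\zeta v_i)=0$ for $1\le i\le\ell-1$.
\end{itemize}

First, we bound the union of the selected hyperedges.
By (i) and Lemma~\ref{lem:test}, we have $f_z\circ\Psi\in\cC_\tau$, so Step 4 gives $v_1+\cdots+v_\ell=0$.
Hence $\Tr(\zeta v_\ell)=0$ as well.
The union therefore consists of seeds with $u_\sigma^{\mathsf T}z=0$ and pairs with $\Tr(\zeta yf_z(x))=0$.
These make up fractions at most $1/P+P^{-\rho}$ and $1/P+D/q$ of their kinds, so the union has at most $4A$ items.

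Second, we bound the probability that a fixed hyperedge is selected.
Condition (i) has probability at most $4/P$.
Given $z$ such that (ii) holds, the solutions $\zeta$ of (iii) form a $\K$-subspace of codimension $\ell-1$.
The probability is thus at most $4P^{-\ell}=16t/m$.

Finally, we show that at least $t$ hyperedges are selected for every $z$ and $\zeta$.
Condition on a test whose seed is owned by $z$.
Condition (iii) imposes $\ell-1$ homogeneous $\K$-linear equations on $y$, so it has probability at least $P^{1-\ell}$.
We claim that (ii) fails with probability at most $P^{-\ell}$.

The polynomial $p_0=f_z\circ\Psi$ takes the value $f_z(x_0)$, so it is zero with probability at most $D/q$.
Suppose that it is nonzero.
Fix $b\in\K^\ell$ with $b_\ell=0$ and $b_j\ne0$ for some $j$.
We bound the probability that some $p\in\cC$ satisfies $p(\xi_i)=b_ip_0(\xi_i)$ for all $i$.
Except with probability $R^2/q$, the first $R$ points other than $\xi_j$ and $\xi_\ell$ interpolate, and so determine $p$.
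At least one of $p$ and $p-b_jp_0$ is nonzero, so the equations at $\xi_\ell$ and $\xi_j$ both hold with probability at most $R/q$.
If no such $p$ exists, then $\sum_ib_iv_i$ is a nonzero $\F$-linear function on the space from which $y$ is drawn, and it vanishes with probability $1/q$.
Summing over $b$, we find that (ii) fails with probability at most
\[
\frac Dq+P^\ell\,\frac{R^2+R+1}q\le P^{-\ell},
\]
as claimed.

Consequently, at least $m(P^{1-\ell}-P^{-\ell})/(2P)\ge t$ hyperedges are selected.
We take the first $t$ of them as the cluster.
\eop

\subsection{Bounds on the Density of the Hypergraph}

A random set of items of density $\beta$ would contain about a fraction $\beta^{\ell+1}$ of the hyperedges.
The sets in the preceding proof save one factor $\beta$, because the last pair comes for free.
The next lemma shows, up to a constant factor in $\beta$, that no set saves more, and that the saving requires a satisfying assignment.

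\begin{lemma}\label{lem:sound}
Let $P^{-2}\le\beta\le1$, and let $B$ be a set of at most $\beta q^{M+1}$ items.
Then $B$ contains at most $(3\beta)^\ell m$ hyperedges.
If $\varphi$ is unsatisfiable, then $B$ contains at most $(3\beta)^{\ell+1}m$ hyperedges.
\end{lemma}
\textit{Proof.}
Let $\chi:\F\to\{-1,1\}$ be a nontrivial additive character, and define
\[
\widehat B_x(v)=\E_{y\in\F}\,\mathbf 1_B(x,y)\chi(yv).
\]
Then $|\widehat B_x(v)|\le\widehat B_x(0)$, and Parseval's identity gives $\sum_v\widehat B_x(v)^2=\widehat B_x(0)\le1$.

Fix $\tau$ and $\Psi$ for the moment.
For $p\in\cC$, put
\[
\omega_p(\xi)=|\widehat B_{\Psi(\xi)}(p(\xi))|,\qquad
\overline\omega_p=\E_\xi\,\omega_p(\xi),\qquad
\beta_\Psi=\E_\xi\,\widehat B_{\Psi(\xi)}(0).
\]
Thus $\overline\omega_p\le\beta_\Psi$.
Call $p$ \emph{heavy} if $\overline\omega_p\ge P^{-6}$.
The proof has four steps.

\medskip
\emph{Step 1: only heavy polynomials matter.}
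Except with probability $2R^2/q$, both $\xi_1,\ldots,\xi_R$ and $\xi_{R+1},\ldots,\xi_{2R}$ interpolate.
Suppose that they do.
The mean of $\chi(\sum_iy_iv_i)$ over $y$ is 1 if $v=(p(\xi_i))_i$ for some $p\in\cC_\tau$, and is 0 otherwise.
Fourier expansion therefore gives
\[
\E_y\prod_{i=1}^\ell\mathbf 1_B(\Psi(\xi_i),y_i)\le\sum_{p\in\cC_\tau}\prod_{i=1}^\ell\omega_p(\xi_i).
\]
By interpolation and Parseval's identity, $\sum_{p\in\cC}\prod_{i\le R}\omega_p(\xi_i)^2\le1$, and the same holds for the next $R$ points.
The Cauchy--Schwarz inequality yields $\sum_{p\in\cC}\prod_{i\le2R}\omega_p(\xi_i)\le1$.
Averaging over the remaining $2R$ points, we see that the polynomials that are not heavy contribute at most $P^{-12R}=P^{-3\ell}$.
Hence
\begin{equation}\label{eq:heavy}
\Pr[\text{all $\ell$ pairs lie in $B$}\mid\tau,\Psi]
\le\frac{2R^2}q+P^{-3\ell}+\sum_{p\in\cC_\tau\text{ heavy}}\overline\omega_p^{\,\ell}.
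\end{equation}

\medskip
\emph{Step 2: the total weight of heavy polynomials.}
Any $J$ distinct members of $\cC$ take distinct values at a uniform $\xi$, except with probability $J^2R/q$.
By Parseval's identity, they satisfy
\[
\sum_p\overline\omega_p^{\,2}\le\E_\xi\sum_p\omega_p(\xi)^2\le\beta_\Psi+J^3R/q.
\]
If there were $J=2P^{12}$ heavy polynomials, then the left side would be at least 2 and the right side less than 2.
So there are fewer, and the sum of $\overline\omega_p^{\,2}$ over all heavy $p$ is at most $\beta_\Psi+\beta$.

Suppose that $\beta_\Psi\le2\beta$.
Then the sum in~\eqref{eq:heavy} is at most $(2\beta)^{\ell-2}\cdot3\beta\le(3\beta)^{\ell-1}$.
Let $\mathcal E$ be the event that $\cC_\tau$ contains a nonzero heavy polynomial.
Outside $\mathcal E$, the sum is at most $(2\beta)^\ell$.

\medskip
\emph{Step 3: the surface samples well.}
Keep $\tau$ fixed and let $x_0$ and $x'$ vary.
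The points $\Psi(s_1,s_2)$ and $\Psi(s'_1,s'_2)$ are independent and uniform unless $\pi_0(s_1)s'_2=\pi_0(s'_1)s_2$.
This equation holds for at most a fraction $(\kappa+1)/q$ of the pairs of arguments.
Hence the mean square deviation of $\beta_\Psi$ from $\E_x\widehat B_x(0)\le\beta$ is at most $(\kappa+1)/q$, and
\[
\Pr[\beta_\Psi>2\beta]\le\frac{\kappa+1}{q\beta^2}.
\]
This probability and the first two terms on the right of~\eqref{eq:heavy} add up to at most $2P^{-3\ell}\le\beta^{\ell+1}$.

The seed is determined by $\tau$, and lies in $B$ with probability at most $\beta$.
So the fraction of hyperedges inside $B$ is at most $\beta(3\beta)^{\ell-1}+\beta^{\ell+1}\le(3\beta)^\ell$, which proves the first statement.
This fraction is also at most
\[
\beta(2\beta)^\ell+\Pr[\mathcal E]\,(3\beta)^{\ell-1}+\beta^{\ell+1}.
\]
The second statement follows once we show that $\Pr[\mathcal E]\le P^{-4}\le\beta^2$ for unsatisfiable $\varphi$.

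\medskip
\emph{Step 4: decoding a heavy polynomial.}
Let $Z$ be the set of pairs $(x,v)$ with $|\widehat B_x(v)|\ge P^{-6}/2$.
By Parseval's identity, Lemma~\ref{lem:list} applies to $Z$.
It gives a list $\cL$ and a set $Z'$ that depend only on $B$.
Put
\[
\Delta=\max_{p\in\cC}\Pr_\xi[(\Psi(\xi),p(\xi))\in Z'].
\]
For each $s_1$ with $\pi_0(s_1)\ne0$, the line $s_2\mapsto\Psi(s_1,s_2)$ has independent uniform base point and direction.
On this line, every $p\in\cC$ has degree at most $D$.
Therefore $\E\Delta\le4P^{-18}+\kappa/q\le5P^{-18}$, and $\Pr[\Delta\ge P^{-6}/4]\le20P^{-12}$.

Suppose that $\Delta<P^{-6}/4$, and let $p$ be heavy.
Then $(\Psi(\xi),p(\xi))$ lies in $Z$ for at least a fraction $P^{-6}/2$ of the points $\xi$, and so in $Z\setminus Z'$ for at least a fraction $P^{-6}/4$.
Thus $p$ has agreement at least $P^{-6}/(4|\cL|)>R/q$ with $f\circ\Psi$ for some $f\in\cL$.
This forces $p=f\circ\Psi$.
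If $p$ is a nonzero member of $\cC_\tau$, then $f$ is nonzero and passes $\tau$.
For unsatisfiable $\varphi$, Lemma~\ref{lem:test} now gives
\[
\Pr[\mathcal E]\le20P^{-12}+P^{\rho-5}\cdot3P^{-\rho}\le P^{-4}.
\]
\eop

The following theorem collects everything that we need from this section.

\begin{theorem}\label{thm:hyper}
Fix an integer $c\ge1$, let $n$ be large, and put $G=2^{\lceil\log n\rceil^c}$.
There are integers $m,r,t,A$, depending only on $n$ and $c$, with
\[
r=O(\log^3n),\qquad G\le A,\qquad2G^2A\le t\le m\le G^{O(\log^9n)},
\]
for which the following holds.
From a formula $\varphi$ on $n$ variables one can construct, deterministically in time $G^{O(\log^9n)}$, a hypergraph $\cH_\varphi$ with $m$ hyperedges of size at most $r$ such that:
\begin{itemize}
\item[(a)] if $\varphi$ is satisfiable, then $\cH_\varphi$ has a $(t,A)$-cover;
\item[(b)] if $\varphi$ is unsatisfiable, then every set of at most $GA$ items contains at most $t/(8G)$ hyperedges;
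\item[(c)] in either case, every set of at most $A/6$ items contains at most $t/8$ hyperedges.
\end{itemize}
\end{theorem}
\textit{Proof.}
The inequalities follow from~\eqref{eq:param}, since $m=q^{O(\ell)}=G^{O(\ell^3)}$.
The fields can be constructed, and all outcomes listed, in time polynomial in $m$.
Part (a) is Lemma~\ref{lem:complete}.
For (b), Lemma~\ref{lem:sound} with $\beta=G/P$ gives the bound $4t(3G)^{\ell+1}/G^{2\ell}\le t/(8G)$.
For (c), the same lemma with $\beta=1/(6P)$ gives the bound $4t/2^\ell\le t/8$.
\eop

\section{Bounds on Approximating the Game}
\label{sec:bounds}

Fix $\varepsilon\in(0,1)$, and apply Theorem~\ref{thm:hyper} with $c=\lceil9/\varepsilon\rceil$.
Consider the gated network of at most $G$ of the resulting hypergraphs, subdivided into $N$ arcs of equal length, with $k$ given by~\eqref{eq:k}.
Then $k\le N$ and $\log N=O(\log^{c+9}n)$.
An algorithm that takes time polynomial, or even quasi-polynomial, in $N$ therefore takes time quasi-polynomial in $n$.
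Since $(c+9)(1-\varepsilon)<c$, for large $n$ we have
\begin{equation}\label{eq:factor}
2^{(\log N)^{1-\varepsilon}}\le G^{1/3}.
\end{equation}
Note also that $G\ge n$, while the number $W=4rH$ in Lemma~\ref{lem:attack} is at most a fixed power of $\log n$.

\subsection{The Value and the Defender's Strategy}

\begin{theorem}\label{thm:value}
Fix $\varepsilon\in(0,1)$.
Consider $\Gamma'_k(Q)$, where the input is a 2-connected network $Q$ with $N$ arcs of equal length and an integer $k\le N$.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic polynomial-time algorithm estimates the value with factor $2^{(\log N)^{1-\varepsilon}}$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm defends with this factor.
\end{itemize}
\end{theorem}
\textit{Proof.}
Given $\varphi$, form the gated network of the single hypergraph $\cH_\varphi$.
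If $\varphi$ is satisfiable, then $V\le200A$ by Theorem~\ref{thm:hyper}(a) and Lemma~\ref{lem:defend}.
If $\varphi$ is unsatisfiable, then Theorem~\ref{thm:hyper}(b) lets us apply Lemma~\ref{lem:attack} with $s=t$ and $a=GA$.
The harmonic strategy then earns at least $GA/W$ against every placement of the traps, so $V\ge GA/W$.

By~\eqref{eq:factor}, an estimate of the value is at most $200G^{1/3}A$ in the first case and at least $G^{2/3}A/W$ in the second.
For large $n$ these ranges are disjoint, so the estimate decides whether $\varphi$ is satisfiable.
This proves (a).

For (b), draw one placement from the algorithm, and compute the expected payoff of the harmonic strategy against it.
This takes polynomial time.
Indeed, for each free gate and each of its items, the payoff is the middle expression in~\eqref{eq:harmonic} times the length of a strand with one link.
If $\varphi$ is unsatisfiable, then the result is always at least $GA/W$.
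If $\varphi$ is satisfiable, then its mean is at most $200G^{1/3}A$, and by Markov's inequality it is less than $GA/W$ with probability at least $2/3$.
\eop

\subsection{The Attacker's Strategy}

The preceding proof does not show that attacking is hard, because the harmonic strategy can be played without knowing whether $\varphi$ is satisfiable.
We therefore make the attacker choose among many blocks.
A good attack must favor a block in which the defender can cheaply leave gates open, and this reveals information about the formulas.
We exploit that information with the pruning argument of \cite{BKS95} and \cite{Ogi95}.

\begin{theorem}\label{thm:attack}
Fix $\varepsilon\in(0,1)$.
Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized polynomial-time algorithm attacks with factor $2^{(\log N)^{1-\varepsilon}}$ on the inputs of Theorem~\ref{thm:value}.
\end{theorem}
\textit{Proof.}
Suppose that such an algorithm exists.
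Given $G$ formulas on $n$ variables, form the gated network of their hypergraphs, and draw $G^2$ independent sets from the algorithm.
A set \emph{votes} for block $i$ if it contains a gate of that block and no gate of another block.
Discard a formula whose block gets the fewest votes.
We claim that if exactly one formula is satisfiable, say formula $i$, then it is discarded with probability at most $e^{-G/4}$.

First, we bound the value from below.
Against any placement, let $s_j$ be $2m$ minus the number of traps in block $j$.
Then $\sum_js_j\ge t$, so either $s_i\ge t/2$, or $s_j\ge t/(2G)$ for some $j\ne i$.
In the first case, Lemma~\ref{lem:attack} and Theorem~\ref{thm:hyper}(c) show that the harmonic strategy for block $i$ earns at least $A/(6W)$.
In the second case, Lemma~\ref{lem:attack} and Theorem~\ref{thm:hyper}(b) show that the harmonic strategy for block $j$ earns at least $GA/W$.
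In both cases, the condition $a\le s$ follows from $t\ge2G^2A$.
The attacker can use block $i$ with probability $1/2$ and a uniformly random block otherwise.
Hence $V\ge A/(12W)$.

Second, let $p$ be the probability that a set drawn from the algorithm votes for block $i$.
By~\eqref{eq:factor} and Lemma~\ref{lem:defend},
\[
\frac{A}{12WG^{1/3}}\le2+200Ap.
\]
If $p\le2/G$, then the right side is at most $402A/G$, which is impossible for large $n$.
So the expected number of votes for block $i$ exceeds $2G$.
The discarded block has at most $G$ votes, and the claim follows from the Chernoff bound.

We can now decide whether a formula $\varphi$ is satisfiable.
Start with a list containing only $\varphi$.
For $j=1,\ldots,n$, replace each formula in the list by its conjunctions with $X_j$ and with $\neg X_j$.
After each such round, as long as the list has at least $G$ formulas, apply the procedure above to $G$ of them.
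At the end, every formula in the list fixes all $n$ variables, and we accept if one of them is satisfied.

An unsatisfiable formula is never accepted.
A discard can remove the last satisfiable formula in the list only if exactly one of the $G$ formulas examined is satisfiable.
There are at most $nG$ discards, so a satisfiable formula is rejected with probability at most $nGe^{-G/4}<1/3$.
The total time is quasi-polynomial in $n$.
\eop

\section{Conclusions}
\label{sec:conclusions}

On a 2-connected network, the game with one trap has an explicit solution.
We have shown that on the same networks, with the number of traps as part of the input, the value cannot be efficiently approximated within $2^{(\log N)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.
The same holds for the strategy of either player unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.
Under these assumptions, and in view of Lemma~\ref{lem:easy}, the threshold for factors of the form $2^{(\log N)^\gamma}$ lies at $\gamma=1$.

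Our reduction takes quasi-polynomial time, so it does not prove NP-hardness, and it does not exclude a factor $N^\delta$ for small $\delta>0$.
It also relies on nodes of large degree and on a number of traps that is close to the number of gates.
The search for good strategies with many traps should therefore be directed at restricted networks or restricted numbers of traps.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1992)]{AGHP92}
Alon, N., Goldreich, O., H{\aa}stad, J., and Peralta, R. (1992).
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms}, 3(3):289--304.

\bibitem[Alpern and Gal(2003)]{AG03}
Alpern, S. and Gal, S. (2003).
\emph{The Theory of Search Games and Rendezvous}.
Kluwer.

\bibitem[Arora and Sudan(2003)]{AS03}
Arora, S. and Sudan, M. (2003).
Improved low-degree testing and its applications.
\emph{Combinatorica}, 23(3):365--426.

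\bibitem[Beigel et~al.(1995)]{BKS95}
Beigel, R., Kummer, M., and Stephan, F. (1995).
Approximable sets.
\emph{Information and Computation}, 120(2):304--314.

\bibitem[Chlamt\'a\v{c} et~al.(2018)]{CDKKR18}
Chlamt\'a\v{c}, E., Dinitz, M., Konrad, C., Kortsarz, G., and Rabanca, G. (2018).
The densest $k$-subhypergraph problem.
\emph{SIAM Journal on Discrete Mathematics}, 32(2):1458--1477.

\bibitem[Curto and Fialkow(1996)]{CF96}
Curto, R.~E. and Fialkow, L.~A. (1996).
Solution of the truncated complex moment problem for flat data.
\emph{Memoirs of the American Mathematical Society}, 119(568).

\bibitem[Feige and Kilian(1998)]{FK98}
Feige, U. and Kilian, J. (1998).
Zero knowledge and the chromatic number.
\emph{Journal of Computer and System Sciences}, 57(2):187--199.

\bibitem[Guruswami et~al.(2026)]{GRT26}
Guruswami, V., Ren, X., and Tang, S. (2026).
Strong inapproximability for a promise rank problem.
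Preprint.

\bibitem[Harsha et~al.(2024)]{HKSS24}
Harsha, P., Kumar, M., Saptharishi, R., and Sudan, M. (2024).
An improved line-point low-degree test.
In \emph{Proceedings of the 65th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Khot(2006)]{Kho06}
Khot, S. (2006).
Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique.
\emph{SIAM Journal on Computing}, 36(4):1025--1071.

\bibitem[Lidbetter and Lin(2020)]{LL20}
Lidbetter, T. and Lin, K.~Y. (2020).
A search game on a hypergraph with booby traps.
\emph{Theoretical Computer Science}, 821:57--70.

\bibitem[Lidbetter and Lin(2024)]{LL24}
Lidbetter, T. and Lin, K.~Y. (2024).
A booby trap game.
arXiv:2412.01688.
Journal version in \emph{Operations Research}, doi:10.1287/opre.2024.1518.

\bibitem[Lund et~al.(1992)]{LFKN92}
Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992).
Algebraic methods for interactive proof systems.
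\emph{Journal of the ACM}, 39(4):859--868.

\bibitem[Manurangsi(2026)]{Man26}
Manurangsi, P. (2026).
Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph.
arXiv:1611.05991, version of October 2026.

\bibitem[Ogihara(1995)]{Ogi95}
Ogihara, M. (1995).
Polynomial-time membership comparable sets.
\emph{SIAM Journal on Computing}, 24(5):1068--1081.

\bibitem[Rostami(2026)]{Ros26}
Rostami, S. (2026).
The booby trap game on trees and beyond.
arXiv:2612.38048.

\end{thebibliography}

\end{document}
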